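\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\ind}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bh}{\mathbf h}
\newcommand{\bv}{\mathbf v}
\newcommand{\ul}{\underline}
\newcommand{\wh}{\widehat}
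\newcommand{\rsc}{\varrho_{sc}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}

\title{Fluctuations of functions of Erd\H{o}s--R\'enyi graphs\\ with diverging mean degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the diagonal entries $f(A)_{ii}$, where $A$ is the normalized adjacency matrix of $\mathcal G(N,p)$ with $p\to0$, and $f$ is a test function of bounded variation on a scale $\eta_*$ in the bulk. For nondegenerate $f$ we prove a central limit theorem when $Np\to\infty$ and $N\eta_*\to\infty$, both arbitrarily slowly. It holds at every bulk energy if $Np\ge C\log N$ or $\eta_*\gg p$, and outside a set of energies of vanishing measure otherwise. Neither growth condition can be dropped. If $Np$ grows polynomially, we find the asymptotic law at each fixed bulk energy for all $N^{-1}\ll\eta_*\ll1$, with no nondegeneracy assumption. It is not always Gaussian: at the energies $\pm1$, for $\int f\neq0$ and $Np^2\ll\eta_*\ll(Np)^{-1/2}$, the limit is the sum of a centred chi-squared variable and an independent Gaussian.
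\end{abstract}

\section{Introduction}

Throughout, $\tau>0$ is a small constant and limits are taken as $N\to\infty$. Our model is the sparse ensemble of \cite{EKYY,Chu}, with no condition on the rate at which the sparsity parameter grows.

\begin{definition}[Sparse matrix]\label{def}
Suppose that $1\ll q\ll\sqrt N$. Let $H$ be a real symmetric $N\times N$ matrix with the following properties.
\begin{enumerate}
\item[(i)] The variables $H_{ij}$, $i\le j$, are independent and centred, and those with $i<j$ have a common law.
\item[(ii)] $\E H_{12}^2=1/N$ and $\E H_{12}^4\asymp1/(Nq^2)$.
\item[(iii)] $\E|H_{ij}|^k\le C_k/(Nq^{k-2})$ for all $i,j$ and $k\ge2$.
\end{enumerate}
Put $A=H+\frac\gamma N\one\one^\top$, where $\one=(1,\dots,1)^\top$ and $\gamma=\gamma_N$ is any real number. We write
\[
\kappa:=N\Var(H_{12}^2)=N\mathcal C_4(H_{12})+2/N\asymp q^{-2},
\]
where $\mathcal C_4$ is the fourth cumulant.
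\end{definition}

The main example is the Erd\H{o}s--R\'enyi graph $\mathcal G(N,p)$. If $\mathcal A$ is symmetric with independent Bernoulli$(p)$ entries on and above the diagonal, then $A=\mathcal A/\sqrt{Np(1-p)}$ satisfies Definition \ref{def} with $q=\sqrt{Np}$ whenever $N^{-1}\ll p\ll1$. The limiting eigenvalue density is $\rsc(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$.

The local semicircle law for these graphs was proved for polylogarithmic $Np$ in \cite{EKYY} and for $Np\ge C\log N$ in \cite{HKM}; see \cite{ADK} for the critical regime. Isotropic laws are known for $Np\ge N^\tau$ \cite{HHW} and for $Np\gg(\log N)^2$ \cite{HK}. Recently Bourgade, Cipolloni, Henheik, Huang and Knowles \cite{BCHHK} reached arbitrary $Np\to\infty$. At a randomly chosen bulk energy, they prove universality of the local statistics and a local law in probability on all scales above $1/N$.

Less is known about fluctuations. Linear eigenvalue statistics of sparse matrices were studied in \cite{ST,He}. For Gaussian and Wigner matrices, the entries $f_{ij}(H):=f(H)_{ij}$ were treated on the global scale in \cite{LP,PRS,ORS}, for $f$ of bounded variation in \cite{ES}, and on mesoscopic scales in \cite{CES}. The work closest to ours is that of Chu \cite[Theorem 1.2]{Chu}. It gives a central limit theorem for $f_{ii}(A)$ when $N^{\tau/2}\le q\le N^{1/2-\tau/2}$, $\gamma\asymp q$, and $f$ is a smooth function on a scale $\eta_*\ge N^{-1+\tau}$ in the bulk. We remove these restrictions on $q$, $\gamma$ and $\eta_*$, and we allow $f$ to have jumps. We also identify a further term, which can dominate and is not Gaussian.

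Fix a right-continuous function $F\not\equiv0$ of bounded variation and compact support. Our test function is
\begin{equation}\label{test}
f(x):=F\Big(\frac{x-E}{\eta_*}\Big),\qquad N^{-1}\ll\eta_*\le1,\qquad \{E\}\cup\operatorname{supp}f\subset[-2+\tau,2-\tau],
\end{equation}
where $E$ may depend on $N$. Let $U_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$ be the orthonormal polynomials of $\rsc$. Thus $U_2=x^2-1$ and $U_4=x^4-3x^2+1$. Set
\[
\alpha_k\equiv\alpha_k(f):=\int fU_k\rsc\,\dd x,\qquad \sigma^2\equiv\sigma(f)^2:=\frac2N\sum_{k\ge3}\alpha_k^2,\qquad
M:=\alpha_0+\frac\kappa{2\pi}\int f(x)\frac{x^4-4x^2+2}{\sqrt{4-x^2}}\,\dd x.
\]
We always have $\sigma^2\asymp\eta_*/N$; see Section \ref{sec:pre}. Let $Z_0,Z_1,Z_2$ be standard Gaussians, independent of each other and of $H$, and define
\begin{align*}
\mathcal Z&:=\alpha_1H_{ii}+\sigma Z_0+\sqrt\kappa\,\alpha_2Z_1+\kappa\alpha_4(Z_1^2-1+Z_2),\\
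V&:=\Var\mathcal Z=\alpha_1^2\,\E H_{ii}^2+\sigma^2+\kappa\alpha_2^2+3\kappa^2\alpha_4^2.
\end{align*}

\begin{theorem}\label{thm}
Let $A$ be as in Definition \ref{def} and $f$ as in \eqref{test}. Assume one of the following:
\begin{enumerate}
\item[(a)] $V\ge\eta_*^2q^{-5}$;
\item[(b)] $\eta_*\to0$, $N\eta_*\le q^{1/\tau}$, and either $E=0$ or $|E|\ge\tau$.
\end{enumerate}
There are a constant $C_0$ and deterministic sets $\mathcal X_N\subset\R$, not depending on $F$, $E$ or $i$, such that $\mathcal X_N$ has Lebesgue measure $o(1)$, $\mathcal X_N$ is empty when $q^2\ge C_0\log N$, and the following holds. If $E\notin\mathcal X_N$, or if $\sigma^2=o(V)$, then
\begin{equation}\label{main}
\E\,\varphi\Big(\frac{f_{ii}(A)-M}{\sqrt V}\Big)-\E\,\varphi\Big(\frac{\mathcal Z}{\sqrt V}\Big)\longrightarrow0
\end{equation}
for every bounded Lipschitz function $\varphi$. If $\min(q,N\eta_*)\ge N^c$ for some $c>0$, then also $\E f_{ii}(A)=M+o(\sqrt V)$.
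\end{theorem}

Condition (a) holds as soon as $|\alpha_2|+|\alpha_4|\ge c\eta_*$. Since $U_2$ and $U_4$ have no common zero, this is the case whenever $\eta_*\to0$ and $\int F\ne0$. When $q$ grows polynomially and $\eta_*\to0$, condition (b) with $\tau$ small covers every $F$ and every fixed bulk energy.

\begin{corollary}\label{cor}
Let $A$ be as in Definition \ref{def} and $f$ as in \eqref{test}.
\begin{enumerate}
\item[(i)] Suppose that $|\alpha_2|\ge c\eta_*$. If $q^2\ge C_0\log N$, or $\eta_*\gg q^2/N$, or $E\notin\mathcal X_N$, then
\[
\frac{f_{ii}(A)-\int f\rsc}{\sqrt{V^\circ}}\xrightarrow{d}Z_0,\qquad
V^\circ:=\frac2N\Big(\int f^2\rsc-\Big(\int f\rsc\Big)^2\Big)+N\mathcal C_4(H_{12})\,\alpha_2^2 .
\]
\item[(ii)] Suppose that $E=\pm1$, $\int F\ne0$ and $q^4/N\ll\eta_*\ll1/q$. Then
\[
\frac{f_{ii}(A)-M}{\kappa\alpha_4}\xrightarrow{d}Z_1^2-1+Z_2 .
\]
\end{enumerate}
\end{corollary}

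\begin{remark}
(i) Both growth conditions are necessary. If $Np$ is bounded, the vertex $i$ is isolated with probability bounded below, so the law of $f_{ii}(A)$ has an atom of nonvanishing mass. If $N\eta_*$ is bounded and $F\ge0$, then $(f_{ii}(A)-M)/\sqrt V$ is bounded below by a constant. In neither case can the limit be a standard Gaussian.

(ii) The variance $V^\circ$ is that of \cite{Chu}. The proof there uses $V^\circ\asymp\eta_*/N+\eta_*^2/q^2$. This is true when $|\alpha_2|\ge c\eta_*$, but it is not listed as a hypothesis, and Corollary \ref{cor}(ii) shows that some such hypothesis is needed. For instance, if $E=1$, $\int F\neq0$, $q=N^{1/10}$ and $\eta_*=N^{-1/2}$, the fluctuations have size $N^{-7/10}$, whereas $\sqrt{V^\circ}\asymp N^{-3/4}$.

(iii) For very sparse graphs one cannot centre by the expectation. If $E=0$, $F\ge0$, $F(0)>0$ and $Np\le\frac12\log(1/\eta_*)$, then $\E f_{ii}(A)\ge F(0)(1-p)^N\gg\eta_*$, while $|M|+\sqrt V=O(\eta_*)$.

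(iv) The set $\mathcal X_N$ matters only when $q^2<C_0\log N$ and $N\eta_*\le(\log N)^C$. We do not know whether it can be removed for $\mathcal G(N,p)$. We do not treat the spectral edges, nor test functions for which both (a) and (b) fail.
\end{remark}

In place of the cumulant expansion of \cite{Chu} we use the Schur complement formula and a limit theorem for quadratic forms, as was done for Wigner matrices in \cite{PRS}. There are three steps. First we prove a local law at every bulk energy, with errors that are powers of $\min(q,N\eta_*)$. Some diagonal entries of the Green function may be as large as $1/\eta_*$, so we measure them with a concave function adapted to the law of $H_{12}$. As in \cite{BCHHK}, large entries are controlled by a lower bound on a quadratic form in one row. Our bound rests on Esseen's method \cite{Ess}, and it is combined with a recursive moment estimate in the spirit of \cite{Cha,LS}. Second, we expand $G_{ii}$ to all orders in $1/q$. Formal expansions of this type go back to \cite{RB,SC}, and the correction in $M$ is the known first correction to the semicircle law \cite{RB,EM}. Third, we prove a joint limit theorem for the terms of the expansion. For $\mathcal G(N,p)$, the variable $Z_1$ comes from the degree of $i$, and $Z_2$ from the degrees of its neighbours. To pass to functions of bounded variation we use a variant of the Pleijel formula, following \cite{ES}.

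\section{Preliminaries}\label{sec:pre}

Constants $c,C$ may depend on $\tau$, $F$ and the constants of Definition \ref{def}, and $N$ is assumed large. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm. We write $\ind$ for indicators and $\ul\xi:=\frac1N\sum_k\xi_k$ for averages. Set
\[
\Lambda:=\min(q,N\eta_*)\to\infty .
\]
A deterministic quantity is \emph{negligible} if it is $O(\Lambda^{-D})$ for every fixed $D$.

Let us first check that $\sigma^2\asymp\eta_*/N$. In $L^2(\rsc)$ we have $\|f\|^2\asymp\eta_*$ and $N\sigma^2/2=\|f-P\|^2$, where $P$ is the projection of $f$ onto the quadratic polynomials. Since $f$ vanishes on $(2-\tau,2]$, we have $\|f-P\|\ge c\|P\|$. Hence $\|f-P\|\asymp\|f\|$.

We write $z=x+\ii y$, with $|x|\le2$ and $1/N\le y\le C$, and put
\[
G:=(A-z)^{-1},\qquad m:=\int\frac{\rsc(\lambda)}{\lambda-z}\,\dd\lambda,\qquad\Psi:=(Ny)^{-1/2}.
\]
Recall that $m^2+zm+1=0$ and $c\le|m|\le1$, and that $|1-m^2|\ge c$ for $|x|\le2-\tau$. The generating function of the $U_k$ gives, for $\lambda\in[-2,2]$,
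\begin{equation}\label{cheb}
\frac1{\lambda-z}=\sum_{k\ge0}(-1)^km^{k+1}U_k(\lambda),\qquad\text{so that}\qquad\int\frac{U_k(\lambda)\rsc(\lambda)}{\lambda-z}\,\dd\lambda=(-1)^km^{k+1}.
\end{equation}

A superscript $(i)$ denotes a quantity computed for the minor $A^{(i)}$, in which row and column $i$ are deleted. We write $\E_i$ and $\P_i$ for expectation and probability given $A^{(i)}$. The normalization $1/N$ is kept for minors. \emph{All estimates below hold, with the same proofs, uniformly over minors with a bounded number of deleted rows}, and we use them in this form.

Given $i$, let $\bh=(H_{ik})_{k\ne i}$, $\bb=\frac\gamma N\one$ and $\ba=\bh+\bb$. We use the standard relations
\begin{gather}
\sum_l|G_{kl}|^2=\frac{\Im G_{kk}}y,\qquad|\partial_zG_{kk}|\le\frac{\Im G_{kk}}y,\label{ward}\\
-\frac1{G_{ii}}=z-A_{ii}+\ba^\top G^{(i)}\ba,\qquad G_{il}=-G_{ii}(G^{(i)}\ba)_l,\qquad G_{kl}=G^{(i)}_{kl}+\frac{G_{ki}G_{il}}{G_{ii}}\quad(k,l\ne i).\label{schur}
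\end{gather}
They imply $\sum_{k\ne i}|G_{kk}-G_{kk}^{(i)}|\le1/y$. Put $[\chi]:=\frac1N\sum_k\chi(G_{kk})$. If $\chi(0)$ and the Lipschitz constant of $\chi$ are bounded, then
\begin{equation}\label{stable}
\big|[\chi]-[\chi]^{(i)}\big|\le C\Psi^2 .
\end{equation}

The following variables will describe the fluctuations:
\[
\zeta_{ik}:=H_{ik}^2-\frac1N,\quad X_i:=\sum_{k\ne i}\zeta_{ik},\quad Y_i:=\sum_{k\ne i}\zeta_{ik}X_k^{(i)},\quad Q_i:=\sum_{k\ne l}h_kG^{(i)}_{kl}h_l-H_{ii}.
\]
Rosenthal's inequality states that $\E|\sum\xi_k|^r\le C_r\big((\sum\E|\xi_k|^2)^{r/2}+\sum\E|\xi_k|^r\big)$ for independent centred $\xi_k$ and $r\ge2$. It shows that
\begin{equation}\label{ros}
\Big\|\sum_{k\ne i}\zeta_{ik}\xi_k\Big\|_r\le\frac{C_r}q\max_k\|\xi_k\|_r\quad\text{if the $\xi_k$ are functions of $A^{(i)}$},\qquad\|\ul X\|_r\le\frac{C_r}{q\sqrt N}.
\end{equation}
The next lemma is the usual second moment form of fluctuation averaging.

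\begin{lemma}\label{lem:fa}
If each $\xi_i^{(j)}$ is a function of $A^{(j)}$, then
\[
\Big\|\frac1N\sum_i(1-\E_i)\xi_i\Big\|_2\le N^{-1/2}\max_i\|\xi_i\|_2+\max_{i\ne j}\|\xi_i-\xi_i^{(j)}\|_2 .
\]
Moreover,
\begin{equation}\label{avg}
\|\ul{X^2}-\kappa\|_2+\|\ul Y\|_2\le CN^{-1/2}q^{-2},\qquad\|Q_i-Q_i^{(j)}\|_2\le C\Psi^2.
\end{equation}
\end{lemma}

\begin{proof}
The operators $\Pi_i=1-\E_i$ are commuting orthogonal projections in $L^2$. Hence $|\langle\Pi_i\xi_i,\Pi_j\xi_j\rangle|\le\|\Pi_j\xi_i\|_2\|\Pi_i\xi_j\|_2$. Since $\|\Pi_j\xi_i\|_2\le\|\xi_i-\xi_i^{(j)}\|_2$, the first claim follows by expanding the square. Next, $\E_iX_i^2=\kappa(1+O(1/N))$ and $\E_iY_i=0$, and the differences
\[
X_i^2-(X_i^{(j)})^2=\zeta_{ij}^2+2\zeta_{ij}X_i^{(j)},\qquad Y_i-Y_i^{(j)}=\zeta_{ij}X_j^{(i)}+\sum_{k\ne i,j}\zeta_{ik}\zeta_{kj}
\]
have $L^2$ norm $O(N^{-1/2}q^{-2})$. Finally, by \eqref{schur},
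\[
Q_i-Q_i^{(j)}=2h_j\sum_{l\ne j}G^{(i)}_{jl}h_l+\sum_{k\ne l;\ k,l\ne j}h_kh_l\,G^{(i)}_{kj}G^{(i)}_{jl}/G^{(i)}_{jj},
\]
and by \eqref{ward} both terms have second moment at most $4(Ny)^{-2}$.
\end{proof}

We measure large entries of $G$ with the function
\[
\phi(t):=N\,\E\big[tH_{12}^2\wedge1\big],\qquad t\ge0 .
\]
It is nondecreasing and $1$-Lipschitz, and $t-Ct^2/q^2\le\phi(t)\le t$. In particular $\phi(t)\ge c\min(t,q^2)$. Let $L\ge3$ be a constant, to be chosen in Section \ref{sec:law}, and let $\wh w$ be the point of the disc $\{|w|\le L\}$ nearest to $w\in\C$. Set
\[
\mathcal B:=\{k\ne i:|G_{kk}^{(i)}|>L\},\qquad\beta_i:=\frac1N\sum_{k\in\mathcal B}\phi(|G_{kk}^{(i)}|).
\]
Let $Q_i^\circ$ be defined like $Q_i$, with the sum restricted to $k,l\notin\mathcal B$.

\begin{lemma}[Truncated Schur formula]\label{lem:schur}
Define $\mathcal E_i$ by
\begin{equation}\label{tschur}
-\frac1{G_{ii}}=z+\sum_{k\ne i}H_{ik}^2\wh G_{kk}^{(i)}+Q_i+\mathcal E_i .
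\end{equation}
There is a function $\omega\ge1$ of $A^{(i)}$, with $\|\omega\|_r\le C_r$ for all $r$, such that $\|G^{(i)}\bb\|\le C\omega/(\sqrt Ny)$ and
\[
\E_i\big[|\mathcal E_i|^2\wedge1\big]\le C(\beta_i+\omega^4\Psi^4),\quad\E_i\big[|Q_i-Q_i^\circ|^2\wedge1\big]\le C\beta_i,\quad\E_iQ_i^\circ=0,\quad\E_i|Q_i^\circ|^2\le C\Psi^2 .
\]
\end{lemma}

\begin{proof}
In this proof $G$ stands for $G^{(i)}$, and $N'$ is its dimension. The claims on $Q_i^\circ$ follow from independence and \eqref{ward}. By \eqref{schur},
\[
\mathcal E_i=\sum_{k\in\mathcal B}h_k^2(G_{kk}-\wh G_{kk})+2\bh^\top G\bb+\big(\bb^\top G\bb-\gamma/N\big).
\]
Put $\bv=(H^{(i)}-z)\one/N'$ and $\omega=1+\sqrt N\|\bv\|$. The row sums of $H^{(i)}$ have bounded moments by Rosenthal's inequality, and therefore so does $\omega$. From $(A^{(i)}-z)\one/N'=\bv+\bb$ we get
\[
G\bb=\one/N'-G\bv,\qquad\bb^\top G\bb-\gamma/N=-\bv^\top G\bb .
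\]
This gives the bound on $\|G\bb\|$. It also shows that the last two terms of $\mathcal E_i$ have conditional second moment $O(\omega^4\Psi^4)$.

Let $\tilde h_k=h_k\ind(k\in\mathcal B,\ h_k^2|G_{kk}|\le1)$, $\mu=\E_i\tilde\bh$ and $\xi=\tilde\bh-\mu$. By the definition of $\phi$,
\[
\sum_{k\in\mathcal B}\P_i(\tilde h_k\ne h_k)\le\beta_i,\qquad\sum_k|G_{kk}|\,\E_i\tilde h_k^2\le\beta_i,\qquad\|\mu\|^2\le\beta_i/N .
\]
For the last bound we used $\E h_k=0$ and the Cauchy--Schwarz inequality. By the first bound we may replace $h_k$ by $\tilde h_k$ for all $k\in\mathcal B$. The second bound then controls the first term of $\mathcal E_i$, because $|w|^2\wedge1\le|w|$. After the replacement, $Q_i-Q_i^\circ$ becomes
\[
\Big(2\bh_\circ^\top G\tilde\bh+2\mu^\top G\xi+\sum_{k\ne l}\xi_kG_{kl}\xi_l\Big)+\Big(\mu^\top G\mu+\sum_k(\xi_k^2-\tilde h_k^2)G_{kk}\Big),
\]
where $\bh_\circ$ is the restriction of $\bh$ to the complement of $\mathcal B$. The absolute value of the second bracket has conditional expectation at most $3\beta_i$. By \eqref{ward}, $\E_i\|G\xi\|^2\le\beta_i/y$, and also $\|G\mu\|^2\le\beta_i/y$. Hence the first bracket has conditional second moment $O(\beta_i\Psi^2)$.
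\end{proof}

Finally we need a limit theorem for quadratic forms in a sparse vector. We prove it by Lindeberg's replacement method, as in \cite{Rot}.

\begin{lemma}\label{lem:clt}
Let $B$ be a deterministic real symmetric matrix with zero diagonal such that
\[
\max_k\frac1N\sum_lB_{kl}^2\le C,\quad\max_{k,l}|B_{kl}|=o(q^2),\quad\|B\|=o(N),\quad\frac2{N^2}\sum_{k,l}B_{kl}^2\to\varsigma^2 .
\]
Let $x_k$ be real numbers with $\ul x\to0$, $\ul{x^2}\to1$ and $\ul{|x|^3}=o(q)$. Then
\[
\Big(\bh^\top B\bh,\ \kappa^{-1/2}\sum_k\zeta_{ik},\ \kappa^{-1/2}\sum_k\zeta_{ik}x_k\Big)\xrightarrow{d}(\varsigma Z_0,Z_1,Z_2).
\]
\end{lemma}

\begin{proof}
The vector is an affine function of each pair $(h_k,\zeta_{ik})$. Replace these pairs one at a time by independent centred Gaussian pairs $(h_k',\zeta_k')$ with the same covariance. For both kinds of pair, the third absolute moments of the two coordinates are $O(N^{-1}q^{-1})$ and $O(N^{-1}q^{-4})$. By Taylor's formula and Rosenthal's inequality, the expectation of a test function with three bounded derivatives changes in total by at most
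\[
Cq^{-1}\Big(1+q^{-1}\max_{k,l}|B_{kl}|+\ul{|x|^3}\Big)=o(1).
\]
In the Gaussian model the last two coordinates converge to $(Z_1,Z_2)$. The first is distributed as $N^{-1}\sum_j\lambda_j(B)(g_j^2-1)$ with independent standard Gaussians $g_j$, and so it converges to $\varsigma Z_0$. Let $\Pi$ be the projection onto the orthogonal complement of $\one$ and $(x_k)$. Then $\Pi\bh'$ is independent of the last two coordinates. Since $B-\Pi B\Pi$ has rank at most four, replacing $\bh'$ by $\Pi\bh'$ changes the first coordinate by $O(\|B\|/N)$ in $L^1$.
\end{proof}

By \eqref{ros} and \eqref{avg}, the numbers $x_k=\kappa^{-1/2}X_k^{(i)}$ satisfy these hypotheses in probability. For this choice the last two coordinates are $\kappa^{-1/2}X_i$ and $\kappa^{-1}Y_i$.

\section{Proof of Theorem \ref{thm}}

Choose $c_0\in(0,1/2]$ such that $\Im m\ge2c_0$ for $|x|\le2-\tau$ and $0<y\le1$. Put $c_1=c_0/2$ and
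\begin{gather*}
\mathbf D:=\{x+\ii y:\ |x|\le2-\tau,\ \Lambda^{1/4}/N\le y\le16/c_1\},\\
S(z):=\frac1N\sum_k\big(|G_{kk}-m|\wedge1\big),\qquad\Delta(x):=\frac1N\sum_k\E\big|\Im(G_{kk}-m)(x+\ii\eta_*)\big| .
\end{gather*}
On $\mathbf D$ we have $cN^{-1/2}\le\Psi\le\Lambda^{-1/8}$. Estimates are uniform in $z\in\mathbf D$ and in the matrix indices.

\begin{lemma}[Local law]\label{lem:law}
There are constants $L$, $C_0$ and $c_*\in(0,1/16]$ such that, with $\delta:=\Lambda^{-c_*}$, the following hold.
\begin{enumerate}
\item[(i)] $\|S\|_r\le C_r\delta^2$ for all $r$, and $\P(|G_{ii}|>L-1)$ and $\E[\beta_i\wedge1]$ are negligible.
\item[(ii)] If $q^2\ge C_0\log N$, then $\sup_{|x|\le2-\tau}\Delta(x)\to0$.
\item[(iii)] If $\eta_*\to0$, then $\int_\R\Delta(x)\,\dd x\to0$.
\end{enumerate}
\end{lemma}

We call a random function of $z$ \emph{regular of order $k$} if it has the form $\sum_j\xi_jR_j(m^2)$, where the $R_j$ form a finite list in $\R[w,(1-w)^{-1}]$ that does not depend on $N$ or on matrix indices, and the $\xi_j$ are real functions of $H$ alone with $\|\xi_j\|_r\le C_rq^{-k}$ for all $r$.

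\begin{proposition}\label{prop:exp}
For each fixed $K$ there is a regular function $\mathcal R_i$ of order $3$ such that
\[
\E\Big|\wh G_{ii}-m-\frac{\kappa m^5}{1-m^2}-m^3X_i-m^5(X_i^2-\kappa+Y_i)-m\mathcal R_i-m^2\wh Q_i\Big|\le C(\delta\Psi+\Lambda^{-K}).
\]
Moreover, $|\E\wh Q_i|+\E|\wh Q_i|^2\le C\Psi^2$ up to a negligible error.
\end{proposition}

Let $I$ be the convex hull of $\{E\}\cup\operatorname{supp}f$, and let $z_*=E+\ii\eta_*$. For a continuous function $g$ and $0<y\le\eta_*$, define
\[
\mathcal J_y(g):=\frac1\pi\int f(x)\Im g(x+\ii\eta_*)\,\dd x+\frac1\pi\int_y^{\eta_*}\!\!\int\Re g(x+\ii v)\,\dd f(x)\,\dd v .
\]
Only points with real part in $I$ occur here. We have $\int|f|\asymp\eta_*$ and $\int|\dd f|\le C$. If $g$ is holomorphic in the upper half-plane, then
\begin{equation}\label{pleijel}
\mathcal J_y(g)=\frac1\pi\int f(x)\Im g(x+\ii y)\,\dd x .
\end{equation}
Indeed, the two sides agree at $y=\eta_*$. They have the same derivative in $y$, by the Cauchy--Riemann equations and integration by parts.

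\begin{proposition}\label{prop:clt}
Suppose that $\Delta(E)\to0$. Suppose also that $N\eta_*=O(q^5)$, or that $\eta_*\to0$ and $N\eta_*\le q^{1/\tau}$. If $\Lambda^{1/4}/N\le y_0\ll\eta_*$, then
\[
\Big(\frac{\mathcal J_{y_0}(m^2\wh Q_i)-\alpha_1H_{ii}}\sigma,\ \frac{X_i}{\sqrt\kappa},\ \frac{Y_i}\kappa\Big)\xrightarrow{d}(Z_0,Z_1,Z_2),
\]
and this vector is asymptotically independent of $\sqrt NH_{ii}$.
\end{proposition}

\subsection{Proof of Lemma \ref{lem:law}}\label{sec:law}

Let $\Xi_i:=\{S^{(i)}\le c_1\}$. On this event at least $N/4$ indices $k$ satisfy $|G_{kk}^{(i)}-m|\le c_0$. For $y\le1$, these indices have $\Im G^{(i)}_{kk}\ge c_0$.

\begin{lemma}\label{lem:ball}
There are constants $c_2,C_1>0$ such that on $\Xi_i$, for $y\le1$, $0<t\le N$ and integers $1\le n\le c_2(Ny)^{1/3}$,
\[
\E_i\exp(-t/|G_{ii}|)\le\big(C_1n/\phi(t)\big)^{n/2}.
\]
\end{lemma}

\begin{proof}
Let $h,h'$ be independent copies of $H_{12}$, and set
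\[
\psi(u):=N\,\E\big[1-\cos u(h-h')\big],\qquad\tilde\phi(t):=N\,\E\big[t(h-h')^2\wedge1\big].
\]
We claim that $\phi(t)\le C\tilde\phi(t)$ for $t\le N$. Since $\P(|h'|^2\le2/N)\ge1/2$, there is $x_0$ with $x_0^2\le2/N$ and $N\E[t(h-x_0)^2\wedge1]\le2\tilde\phi(t)$. Split $x_0=-\E(h-x_0)$ according to whether $t(h-x_0)^2\le1$. The Cauchy--Schwarz inequality gives $x_0^2\le C\tilde\phi(t)\big((Nt)^{-1}+N^{-2}\big)$. Hence $\phi(t)\le4\tilde\phi(t)+2Ntx_0^2\le C\tilde\phi(t)$.

Next, for a standard Gaussian $Z$ and $\lambda,v>0$,
\begin{equation}\label{esseen}
\E\exp\big(-\lambda\psi(\sqrt vZ)\big)\le\sup_{u\ne0}\E\exp\Big(-\lambda\tilde\phi(v)\frac{1-\cos uZ}{u^2\wedge1}\Big)\le C\big(\lambda\tilde\phi(v)\big)^{-1/2}.
\end{equation}
The first step is Jensen's inequality for the law of $u=\sqrt v(h-h')$ weighted by $N(u^2\wedge1)/\tilde\phi(v)$. For the second, the set $\{w:1-\cos uw\le\eps^2(u^2\wedge1)\}$ is covered by intervals of length $C\eps(1\wedge|u|^{-1})$ centred on $2\pi\mathbb Z/u$. It therefore has Gaussian measure $O(\eps)$.

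Let $\Sigma=\Im G^{(i)}$. This is a real matrix with $0\le\Sigma\le1/y$, and $1/|G_{ii}|\ge\ba^\top\Sigma\ba$ by \eqref{schur}. Let $g$ be an independent centred Gaussian vector with covariance $\Sigma$. Since $|\E e^{\ii uh}|^2=1-\psi(u)/N$,
\begin{equation}\label{lin}
\E_ie^{-t/|G_{ii}|}\le\E_g\E_ie^{\ii\sqrt{2t}\,\ba\cdot g}\le\E_g\exp\Big(-\frac1{2N}\sum_k\psi(\sqrt{2t}\,g_k)\Big).
\end{equation}
Let $J=\{k:\Sigma_{kk}\ge c_0\}$, so that $|J|\ge N/4$. Because $\Sigma^2\le\Sigma/y$, the correlation coefficients $\rho_{kl}$ of $g$ satisfy $\sum_{l\in J}\rho_{kl}^2\le1/(c_0y)$ for $k\in J$. So for each $k\in J$ at most $4n^2/(c_0y)$ indices $l\in J$ have $|\rho_{kl}|>1/(2n)$. Choose $c_2$ so small that $4n^3/(c_0y)<N/8$. We can then select greedily $\lceil N/(8n)\rceil$ disjoint $n$-element subsets of $J$, within each of which $|\rho_{kl}|\le1/(2n)$ for $k\neq l$. By H\"older's inequality, \eqref{lin} is at most the maximum over these subsets $J'$ of
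\[
\E_g\exp\Big(-\frac1{16n}\sum_{k\in J'}\psi(\sqrt{2t}\,g_k)\Big).
\]
The correlation matrix on $J'$ has its spectrum in $[1/2,3/2]$. Hence the density of $(g_k/\sqrt{\Sigma_{kk}})_{k\in J'}$ is at most $3^{n/2}$ times that of $n$ independent centred Gaussians of variance $3/2$. Now apply \eqref{esseen} to each factor, with $\lambda=1/(16n)$ and $v=3t\Sigma_{kk}$, and use $\tilde\phi(v)\ge c_0\tilde\phi(t)\ge c\phi(t)$.
\end{proof}

Since $|G_{ii}|\le N$, it follows that for $y$ and $n$ as in the lemma,
\begin{equation}\label{tail}
\P_i(|G_{ii}|\ge t)\le e\big(C_1n/\phi(t)\big)^{n/2}\qquad\text{on $\Xi_i$, for all }t>0 .
\end{equation}
Taking $n=5$ gives $\E_i\phi(|G_{ii}|)^2\le C$ on $\Xi_i$. Next take $n=\lfloor\Lambda^{1/20}\rfloor$ and $t=2e^4C_1n$ in Lemma \ref{lem:ball}. Then $\phi(t)\ge t/2$, and Markov's inequality gives $\P_i(|G_{ii}|\ge2e^4C_1)\le e^{-n}$. We fix $L:=1+\max(2e^4C_1,8/c_0)$. By the Cauchy--Schwarz inequality, for every $D$,
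\begin{equation}\label{bad}
\E_i\big[\phi(|G_{ii}|)\ind(|G_{ii}|>L-1)\big]\le C_D\Lambda^{-D}\qquad\text{on }\Xi_i .
\end{equation}
This also holds for $y>1$, since then $|G_{ii}|\le1$.

We now show that $\Xi_i$ is likely. The argument passes through up to order $\log N$ values of $y$, so the failure probability at each of them must be a power of $\Psi$ alone. Let $\vartheta:\R\to[0,1]$ be Lipschitz, equal to $1$ on $[0,c_1/4]$ and to $0$ on $[c_1/2,\infty)$. Put $\theta=\vartheta(S)$. By \eqref{stable}, both $\theta$ and $\theta^{(i)}$ vanish outside $\Xi_i$. Write $\xi\preceq\xi'$ if there is $c\in(0,1]$ such that
\[
\big\|\theta\cdot\big((\xi-\xi')_+\wedge1\big)\big\|_r\le C_r\Psi^c\qquad\text{for all }r .
\]
This relation is preserved by sums, by multiplication with positive constants, and by square roots of nonnegative variables.

\begin{lemma}\label{lem:conc}
Let $\chi$ be a real function as in \eqref{stable} with $\E_i|\chi(G_{ii})|\le C$ on $\Xi_i$. Let $\Theta$ be a bounded random variable with $|\Theta-\Theta^{(i)}|\le C\Psi^2$, where $\Theta^{(i)}$ is a function of $A^{(i)}$. If $\E_i\chi(G_{ii})\preceq\Theta$ uniformly in $i$, then $[\chi]\preceq\Theta$.
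\end{lemma}

\begin{proof}
Let $W=\theta\cdot(([\chi]-\Theta)_+\wedge1)$ and $r\ge2$. Then $|W-W^{(i)}|\le C\Psi^2$, and
\[
\E W^r\le\E([\chi]-\Theta)\theta W^{r-1}\le\frac1N\sum_i\E\big(\chi(G_{ii})-\Theta^{(i)}\big)\theta W^{r-1}+C\Psi^2\E W^{r-1}.
\]
Replacing $\theta W^{r-1}$ by $\theta^{(i)}(W^{(i)})^{r-1}$ changes it by at most $C\Psi^2(W^{(i)}+\Psi^2)^{r-2}\ind(\Xi_i)$. Both the new factor and this bound are functions of $A^{(i)}$. Taking $\E_i$ first and then using H\"older's inequality, we find
\[
\|W\|_r^r\le C\Psi^c\|W+\Psi^2\|_r^{r-1}+C\Psi^2\|W+\Psi^2\|_r^{r-2}.
\]
Hence $\|W\|_r\le C\Psi^c$.
\end{proof}

Apply the lemma to $\chi(w)=\phi(|w|)\big((|w|-L+1)_+\wedge1\big)$. By \eqref{bad} we get $[\chi]\preceq\Lambda^{-2}$, and so $\beta_i\le[\chi]^{(i)}\preceq\Lambda^{-2}$. Next let
\[
s:=\frac1N\sum_k\wh G_{kk},\qquad g:=-\big(\Re(z+s)+\ii\max(\Im(z+s),c_0/4)\big)^{-1}.
\]
Then $g$ is bounded and $|g-g^{(i)}|\le C\Psi^2$. When $\theta>0$, both $z+s$ and $z+s^{(i)}$ have imaginary part at least $c_0/4$. In that case \eqref{tschur} and $L\ge8/c_0$ give
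\[
|\wh G_{ii}-g^{(i)}|\le C\Big(\Big|\frac1{G_{ii}}-\frac1{g^{(i)}}\Big|\wedge1\Big)=C\Big(\Big|\sum_k\zeta_{ik}\wh G_{kk}^{(i)}+Q_i+\mathcal E_i\Big|\wedge1\Big).
\]
By Lemma \ref{lem:schur}, the conditional expectation of the right side is at most $C(q^{-1}+\sqrt{\beta_i}+\omega^2\Psi)$. Therefore
\begin{equation}\label{Gg}
\E_i|\wh G_{ii}-g^{(i)}|\preceq C/\Lambda .
\end{equation}
Lemma \ref{lem:conc}, applied to $\pm\Re\wh w$ and $\pm\Im\wh w$, now gives $|s-g|\preceq C/\Lambda$. When $\theta>0$ we have
\[
s-g=\frac{(s-m)(z+s+m)}{z+s},\qquad|z+s+m|\ge c_0/4 ,
\]
and so $|g-m|\le C|s-g|$. Thus \eqref{Gg} yields $\E_i[|G_{ii}-m|\wedge1]\preceq C/\Lambda$. A last application of Lemma \ref{lem:conc} gives
\begin{equation}\label{Ssmall}
S\preceq C/\Lambda .
\end{equation}

In particular $\P(c_1/8<S\le c_1/4)\le C_D(Ny)^{-D}$ for every $D$. By \eqref{ward}, $S$ is a $3$-Lipschitz function of $\log y$, and at $y=16/c_1$ we have $S\le2/y=c_1/8$. Consider the heights $ye^{jc_1/24}$, $j\ge0$, stopped at $16/c_1$. If $S(z)>c_1/8$, then $S\in(c_1/8,c_1/4]$ at one of these heights. Summing a geometric series, we obtain
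\begin{equation}\label{boot}
\P(S>c_1/8)\le C_D(Ny)^{-D}.
\end{equation}
Together with \eqref{Ssmall}, this gives the bound on $\|S\|_r$. The event $\{S\le c_1/8\}$ is contained in every $\Xi_k$. So the two other claims in (i) follow from \eqref{bad} and \eqref{boot}, applied to $A$ and to $A^{(i)}$ respectively.

For (ii), since $\E S\to0$, it suffices to show that $\P(|G_{kk}(x+\ii\eta_*)|\ge t)\le Ct^{-2}$ for all $t$ above a large constant. We may assume that $t\le1/\eta_*\le N$. By \eqref{ward}, the event implies $|G_{kk}(z')|\ge\sqrt t$ at $z'=x+\ii\eta_*\sqrt t$. Here $\sqrt t/N\le\Im z'\le1$. By \eqref{boot}, the event $\Xi_k$ fails at $z'$ with probability $O(t^{-2})$. On $\Xi_k$ we use \eqref{tail} with $n=\lceil4\log t\rceil$. If $C_0$ is large, then $\phi(\sqrt t)\ge c\min(\sqrt t,q^2)\ge eC_1n$, and the resulting bound is at most $et^{-2}$.

For (iii), both $\Im G_{kk}$ and $\Im m$ have integral $\pi$ along $\R+\ii\eta_*$. Hence
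\[
\int\Delta=\frac2N\sum_k\int\E(\Im m-\Im G_{kk})_+\,\dd x\le2\int\min(\E S,\Im m)(x+\ii\eta_*)\,\dd x .
\]
Part (i) is valid with any $\tau'>0$ in place of $\tau$, so the integral over $|x|\le2-\tau'$ tends to zero. The remaining integral has upper limit at most $\pi\int_{|x|\ge2-\tau'}\rsc$. Now let $\tau'\to0$. This proves Lemma \ref{lem:law}. For $\mathcal G(N,p)$, part (iii) corresponds to \cite[(1.4)]{BCHHK}.

\subsection{Proof of Proposition \ref{prop:exp}}

We write $O_2(b)$ for a random variable with $L^2$ norm $O(b)$. We have $|\wh w-w|\le|w|^2$, and $w\mapsto\wh w$ is bounded and Lipschitz. So Lemma \ref{lem:schur} gives
\[
|\E_i\wh Q_i|+\E_i|\wh Q_i|^2\le C\big(\Psi^2+(\beta_i\wedge1)^{1/2}\big).
\]
With Lemma \ref{lem:law}(i), this proves the last claim of the proposition. Both $\wh Q_i$ and $|\wh Q_i|^2$ are Lipschitz functions of $Q_i$. Lemma \ref{lem:fa} therefore shows that, for every $D$,
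\begin{equation}\label{Qavg}
\Big|\frac1N\sum_i\wh Q_i\Big|+\frac1N\sum_i|\wh Q_i|^2=O_2(\Psi^2+\Lambda^{-D}).
\end{equation}

Define
\[
u_i:=\frac{\wh G_{ii}}m-1,\qquad v_i:=m^2\Big(X_i+\ul u+\sum_{k\ne i}\zeta_{ik}u_k^{(i)}\Big).
\]
The $u_i$ are bounded, and $|\ul u|\le CS$. By \eqref{ros} and Lemma \ref{lem:law}(i), $\|v_i\|_r\le C_r\delta^2$ for all $r$. In particular $\P(|v_i|>\delta)$ is negligible. By \eqref{tschur}, \eqref{stable} and $z+m=-1/m$,
\[
G_{ii}=\frac m{1-(v_i+mQ_i+e_i)},\qquad e_i=m\mathcal E_i+O(\Psi^2).
\]
For each fixed $J\ge2$ it follows that
\begin{equation}\label{basic}
u_i=\sum_{j=1}^Jv_i^j+m\wh Q_i+O\big(|\wh Q_i|^2+|v_i||\wh Q_i|+|v_i|^{J+1}+|e_i|\wedge1\big).
\end{equation}
Indeed, this is Taylor's formula if $|v_i|,|Q_i|,|e_i|\le1/6$. Otherwise the error term is at least $c(1+|v_i|^J)$, and the claim is trivial.

We prove by induction on $n\ge0$, for $A$ and its minors together, that there are regular functions $T_i$ of order $1$ with
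\begin{equation}\label{ind}
u_i=T_i+O_2(b_n),\qquad b_n:=\Psi+\delta^n .
\end{equation}
For $n=0$ take $T_i=0$. Given \eqref{ind}, let $J=n+2$ and
\[
P_i:=m^2\Big(X_i+\ul T+\sum_{k\ne i}\zeta_{ik}T_k^{(i)}\Big),\qquad R_i:=m^2\sum_{k\ne i}\zeta_{ik}T_k^{(i)}+\sum_{j=2}^JP_i^j .
\]
By \eqref{ros}, these are regular of orders $1$ and $2$. Also by \eqref{ros}, $\sum_k\zeta_{ik}(u_k^{(i)}-T_k^{(i)})=O_2(b_n/q)$, and so $v_i=P_i+O_2(b_n)$. Both $v_i$ and $P_i$ have bounded moments, and both are bounded by $\delta$ outside an event of negligible probability. Hence $v_i^j=P_i^j+O_2(\delta b_n)$ for $j\ge2$. The last three errors in \eqref{basic} are $O_2(\delta b_n)$ as well. Thus
\[
u_i=m^2X_i+m^2\ul u+R_i+m\wh Q_i+O(|\wh Q_i|^2)+O_2(\delta b_n).
\]
Average this over $i$. By \eqref{ros} and \eqref{Qavg}, $(1-m^2)\ul u=\ul R+O_2(\delta b_n)$. Substituting back gives
\begin{equation}\label{step}
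u_i=T_i'+m\wh Q_i+O(|\wh Q_i|^2)+O_2(\delta b_n),\qquad T_i':=m^2X_i+R_i+\frac{m^2}{1-m^2}\ul R .
\end{equation}
Since $\wh Q_i$ is bounded and is $O_2(b_{n+1})$, this proves \eqref{ind} for $n+1$.

After the first step, $T_i-m^2X_i$ is regular of order $2$. So is $\ul X$, by \eqref{ros} and $q\le\sqrt N$. In all later steps, therefore, $P_i-m^2X_i$ is regular of order $2$, and $R_i-m^4(X_i^2+Y_i)$ is regular of order $3$. With \eqref{avg} we obtain
\[
T_i'=m^2X_i+m^4(X_i^2+Y_i)+\frac{\kappa m^6}{1-m^2}+\mathcal R_i+O_2(N^{-1/2}q^{-2}),
\]
where $\mathcal R_i$ is regular of order $3$. Choose $n\ge1$ with $\delta^n\le\Lambda^{-K}$, multiply \eqref{step} by $m$, and take $L^1$ norms. This proves the proposition.

\subsection{Proof of Proposition \ref{prop:clt}}

Fix $\eps\in(0,1)$ and let $\mathbf B:=I+\ii[\eps\eta_*,\eta_*]$. By the spectral theorem, $\Im G_{kk}(z)\le C_\eps\Im G_{kk}(z_*)$ for $z\in\mathbf B$. The assumption $\Delta(E)\to0$ passes to minors by \eqref{stable}. Hence, for any events $\Omega_k$ and uniformly in $z\in\mathbf B$,
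\begin{equation}\label{ui}
\frac1N\sum_k\E\big[\Im G_{kk}(z)\,\ind(\Omega_k)\big]\le C_\eps\max_k\P(\Omega_k)+o(1).
\end{equation}
We first show that unusually large off-diagonal entries contribute little to the variance of $Q_i$.

\begin{lemma}\label{lem:off}
Let $t_0=2L$ and $t_j=q^{1/10}\Psi+q^{-9j/10}$ for $j\ge1$. Uniformly in $z\in\mathbf B$,
\[
\mathcal L_j:=\frac1{N^2\Psi^2}\sum_{k\ne l}\E\big(|G_{kl}|-t_j\big)_+^2\longrightarrow0
\]
for $j=0,1$. If $\eta_*\to0$, the same holds for every fixed $j$.
\end{lemma}

\begin{proof}
By \eqref{ward}, \eqref{ui} and Lemma \ref{lem:law}(i), the events $|G_{kk}|>L$ and $|G_{ll}|>L$ contribute $o(1)$. Outside these events, \eqref{schur} gives
\[
|G_{kl}|\le L|W_{kl}|+L|(G^{(k)}\bb)_l|,\qquad W_{kl}:=\sum_{r\ne k}H_{kr}G^{(k)}_{rl}.
\]
By Lemma \ref{lem:schur}, $N^{-2}\Psi^{-2}\sum_k\E\|G^{(k)}\bb\|^2=O(\Psi^2)$. Since $\E_k|W_{kl}|^2=\Psi^2\Im G_{ll}^{(k)}$, the event $|G_{ll}^{(k)}|>L$ also contributes $o(1)$, by \eqref{ui} for $A^{(k)}$. On the remaining event,
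\[
|G_{kl}|^2=|G_{kk}|\,|G_{ll}-G_{ll}^{(k)}|\le2L^2 .
\]
This proves the case $j=0$.

Suppose that the claim holds for $j$, for $A$ and its minors. Split $W_{kl}=W_1+W_2+W_3$. Here $W_1$ is the term $r=l$, $W_2$ collects the other terms with $|G_{rl}^{(k)}|>2t_j$, and $W_3$ is the rest. Then
\[
\mathcal L_{j+1}\le o(1)+\frac C{N^2\Psi^2}\sum_{k\ne l}\E\Big[\Big(|W_1|^2\wedge\frac{|W_1|^4}{t_{j+1}^2}+|W_2|^2+\frac{|W_3|^4}{t_{j+1}^2}\Big)\ind(|G_{ll}^{(k)}|\le L)\Big].
\]
The contribution of $W_2$ is at most $C\max_k\mathcal L_j^{(k)}=o(1)$. By Rosenthal's inequality and \eqref{ward}, $\E_k|W_3|^4\le C\Psi^2(\Psi^2+t_j^2q^{-2})$ on the indicated event, so $W_3$ contributes $O(q^{-1/5})$. Finally, $W_1$ contributes at most $Cy\min(1,(qt_{j+1})^{-2})$. This tends to zero if $j=0$ or if $\eta_*\to0$.
\end{proof}

Under either hypothesis of the proposition, the lemma applies with some $j$ for which $t_j/\Psi=o(q^2)$ on $\mathbf B$. In the first case take $j=1$, and in the second take $j$ large. In both cases $\Lambda\ge(N\eta_*)^c$, so $\eta_*$ times a negligible quantity is $o(\sigma)$.

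By the last claim of Proposition \ref{prop:exp},
\[
\E\big|\mathcal J_{y_0}(m^2\wh Q_i)-\mathcal J_{\eps\eta_*}(m^2\wh Q_i)\big|\le C\int_0^{\eps\eta_*}\frac{\dd y}{\sqrt{Ny}}+o(\sigma)\le\big(C\sqrt\eps+o(1)\big)\sigma ,
\]
with $C$ independent of $\eps$. On $\mathbf B$ we have $\E|Q_i-\wh Q_i|\le\E|Q_i|^2\le C_\eps\Psi^2$, by \eqref{ward} and \eqref{ui}. So we may then replace $\wh Q_i$ by $Q_i$ at a cost of $C_\eps/N=o(\sigma)$. Let $\mathcal P_y$ be the Poisson kernel, and define
\[
f_\eps:=f*\mathcal P_{\eps\eta_*},\qquad g_\eps(\lambda):=\mathcal J_{\eps\eta_*}\Big(\frac{m^2}{\lambda-z}\Big),\qquad B_{kl}:=\sqrt{N/\eta_*}\;g_\eps(A^{(i)})_{kl}\,\ind(k\ne l).
\]
By \eqref{cheb} and \eqref{pleijel}, $\mathcal J_{\eps\eta_*}(m^{k+1})=(-1)^k\alpha_k(f_\eps)$. Therefore
\begin{equation}\label{quad}
\mathcal J_{\eps\eta_*}(m^2Q_i)=\alpha_1(f_\eps)H_{ii}+\sqrt{\eta_*/N}\;\bh^\top B\bh .
\end{equation}
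Likewise $g_\eps=\sum_{k\ge0}\alpha_{k+2}(f_\eps)U_k$ on $[-2,2]$. The variance of $g_\eps$ under $\rsc$ is thus $N\sigma(f_\eps)^2/2$.

We now check the hypotheses of Lemma \ref{lem:clt}. Let $\mu_k$ be the spectral measure of $A^{(i)}$ at the vertex $k$. From $|g_\eps(\lambda)|\le C_\eps\eta_*/|\lambda-z_*|$ we obtain
\begin{equation}\label{rows}
\|B\|\le C_\eps\sqrt{N/\eta_*}=o(N),\qquad\frac1N\sum_lB_{kl}^2=\frac{\Var_{\mu_k}(g_\eps)}{\eta_*}\le C_\eps\Im G_{kk}^{(i)}(z_*).
\end{equation}
The variance $\Var_{\mu_k}(g_\eps)$ is the integral of
\[
\frac{G^{(i)}_{kk}(z)-G^{(i)}_{kk}(z')}{z-z'}-G^{(i)}_{kk}(z)G^{(i)}_{kk}(z')
\]
against a deterministic complex measure of total variation $O(\eta_*^2)$, where $z,z'$ range over $\mathbf B$ and its complex conjugate. The same formula with $m$ gives the variance under $\rsc$. Consider the functions $w\mapsto(G_{kk}^{(i)}-m)(E+\eta_*w)$ on the upper half-plane. By \eqref{ward}, they are locally uniformly bounded on the event $|G_{kk}^{(i)}(z_*)|\le L$, whose probability tends to one. By Lemma \ref{lem:law}(i) and Proposition \ref{prop:exp}, they tend to zero in probability at each $w\in\ii[1,2]$. By Vitali's theorem, they and their derivatives tend to zero locally uniformly, in probability. Hence $\eta_*^{-1}(\Var_{\mu_k}(g_\eps)-\Var_{\rsc}(g_\eps))\to0$ in probability, uniformly in $k$. With \eqref{rows} and \eqref{ui} this gives
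\[
\frac2{N^2}\sum_{k,l}B_{kl}^2-\frac N{\eta_*}\sigma(f_\eps)^2\longrightarrow0\qquad\text{in }L^1 .
\]

Furthermore, $|B_{kl}|\le C\sqrt{N\eta_*}\int|G_{kl}^{(i)}|\,\dd\nu$ for a deterministic probability measure $\nu$ on $\mathbf B$. By Lemma \ref{lem:off} and Jensen's inequality, there is $t_*=o(q^2)$ with $N^{-2}\sum_{k,l}\E(|B_{kl}|-t_*)_+^2\to0$. Obtain $B'$ from $B$ by setting to zero the entries with $|B_{kl}|>2t_*$, as well as the rows and columns $k$ with $|G_{kk}^{(i)}(z_*)|>L$. Using \eqref{rows} and \eqref{ui} again, we get
\[
\E\sum_{k,l}(B_{kl}-B'_{kl})^2=o(N^2).
\]
Hence $\bh^\top(B-B')\bh\to0$ in $L^2$. Moreover, along any subsequence on which $N\sigma(f_\eps)^2/\eta_*$ converges, $B'$ satisfies the hypotheses of Lemma \ref{lem:clt} in probability.

We apply that lemma conditionally on $A^{(i)}$. It shows that the last term of \eqref{quad} is asymptotically distributed as $\sigma(f_\eps)Z_0$, jointly with $(\kappa^{-1/2}X_i,\kappa^{-1}Y_i)\to(Z_1,Z_2)$. None of these three variables depends on $H_{ii}$. Finally,
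\[
|\sigma(f_\eps)-\sigma|+N^{-1/2}|\alpha_1(f_\eps)-\alpha_1|\le C\sigma\|F*\mathcal P_\eps-F\|_{L^2(\R)} .
\]
Letting $N\to\infty$ and then $\eps\to0$ proves the proposition.

\subsection{Integration against the test function}

Fix a large $K$, and let $y_0=\max(\Lambda^{1/4}/N,\eta_*\Lambda^{-K-1})$. Let $\Omega$ be the event that $|G_{ii}|\le L$ on all of $I+\ii[y_0,\eta_*]$. By \eqref{ward}, $\Omega$ holds if $|G_{ii}|\le L-1$ on a net of mesh $cy_0$, and such a net needs only $O(\Lambda^{2K+2})$ points. So $\P(\Omega^c)$ is negligible. On $\Omega$, formula \eqref{pleijel} gives $\mathcal J_{y_0}(\wh G_{ii})=(f*\mathcal P_{y_0})(A)_{ii}$.

For every $\lambda$ we have $|f-f*\mathcal P_{y_0}|(\lambda)\le C\int\frac{y_0}{y_0+|\lambda-x|}|\dd f|(x)$. If $\operatorname{dist}(\lambda,I)\ge\eta_*$, the left side is also at most $Cy_0\eta_*/|\lambda-z_*|^2$. Therefore
\[
|f-f*\mathcal P_{y_0}|(\lambda)\le Cy_0\int\!\!\int_{y_0}^{\eta_*}\frac{\dd y\,|\dd f|(x)}{|\lambda-x-\ii y|^2}+\frac{Cy_0\eta_*}{|\lambda-z_*|^2}.
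\]
Integrating against the spectral measure of $A$ at $i$, we find that on $\Omega$
\[
|f_{ii}(A)-\mathcal J_{y_0}(\wh G_{ii})|\le Cy_0\log\Lambda\le C(\delta\sigma+\eta_*\Lambda^{-K}).
\]

We now insert Proposition \ref{prop:exp}. Let $R\in\R[w,(1-w)^{-1}]$. The function $mR(m^2)$ extends holomorphically across $(-2,2)$, so by \eqref{pleijel}
\[
\mathcal J_{y_0}\big(mR(m^2)\big)=\int fg+O(y_0\eta_*),\qquad g(x):=\frac1\pi\Im\big[mR(m^2)\big](x+\ii0).
\]
The function $g$ is smooth on $(-2,2)$. It is even, because $m(-x+\ii0)=-\overline{m(x+\ii0)}$. For $x=2\cos\theta$ we have $m(x+\ii0)=-e^{-\ii\theta}$, and so
\[
\frac1\pi\Im m^{2k+1}=U_{2k}\rsc,\qquad\frac1\pi\Im\frac{m^5}{1-m^2}=\frac{\cos4\theta}{2\pi\sin\theta}=\frac{x^4-4x^2+2}{2\pi\sqrt{4-x^2}} .
\]
We conclude that there are finitely many even smooth functions $g_j$, independent of $N$, such that
\begin{multline}\label{final}
\E\,\ind(\Omega)\Big|f_{ii}(A)-M-\alpha_2X_i-\alpha_4(X_i^2-\kappa+Y_i)-\mathcal J_{y_0}(m^2\wh Q_i)\Big|\\
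\le C\Big(\delta\sigma+\eta_*\Lambda^{-K}+q^{-3}\sum_j\Big|\int fg_j\Big|\Big).
\end{multline}
In case (b) the last term is controlled by the following lemma.

\begin{lemma}\label{lem:zero}
Suppose that $\eta_*\to0$, and that $E=0$ or $|E|\ge\tau$. For every even smooth function $g$ on $(-2,2)$ we have $|\int fg|\le C_g(|\alpha_2|+|\alpha_4|)$.
\end{lemma}

\begin{proof}
First let $|E|\ge\tau$. Let $r\ge0$ be the least integer with $\int x^rF(x)\,\dd x\ne0$. It exists by the Weierstrass approximation theorem. For any smooth $g$, Taylor's formula gives
\[
\int fg=\eta_*^{r+1}\big(c_Fg^{(r)}(E)+O(\eta_*)\big),\qquad c_F\ne0 .
\]
Put $s_n(2\cos\theta)=\sin n\theta$, so that $s_n=\pi U_{n-1}\rsc$. By compactness, it suffices to show that $s_3^{(r)}$ and $s_5^{(r)}$ have no common zero $x\in(-2,2)\setminus\{0\}$. For $r=0$ this holds because $U_4(\pm1)\ne0$. For $r\ge1$ we use the identities
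\[
\tfrac15s_5'-\tfrac13s_3'=s_4,\qquad s_3+s_5=xs_4 .
\]
At a common zero, the first identity shows that $w:=s_4^{(r-1)}$ vanishes. The second gives $xw'+rw=0$, so $w'$ vanishes there too. Differentiating $(4-x^2)s_4''-xs_4'+16s_4=0$ shows that
\[
(4-x^2)w''-(2r-1)xw'+\big(16-(r-1)^2\big)w=0 .
\]
Hence $w\equiv0$. This is impossible, since $s_4$ is not a polynomial.

Now let $E=0$. Replacing $F$ by its even part changes none of the integrals in the claim. If the even part vanishes almost everywhere, there is nothing to prove. Otherwise $r$ is even, and it suffices to check that $s_3^{(r)}(0)\ne0$. Write $\sqrt{4-x^2}=2-\sum_{k\ge1}d_kx^{2k}$, where $d_1>d_2>\dots>0$. The even Taylor coefficients of $2s_3=(x^2-1)\sqrt{4-x^2}$ are $-2$, $2+d_1$, and $d_k-d_{k-1}$ for $k\ge2$. None of them is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Under (a) or (b), $\sqrt V$ is bounded below both by $c\eta_*(N\eta_*)^{-1/2}$ and by $\eta_*q^{-C}$. Hence $\eta_*\Lambda^{-K}=o(\sqrt V)$ if $K$ is large. The last term of \eqref{final} is $O(\eta_*q^{-3})=o(\sqrt V)$ in case (a). In case (b) it is $O(\sqrt V/q)$, by Lemma \ref{lem:zero}. So the right side of \eqref{final} is $o(\sqrt V)$.

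Set $\mathcal X_N=\emptyset$ if $q^2\ge C_0\log N$ or $\eta_*\ge N^{-1/2}$. Otherwise set $\mathcal X_N=\{x:\Delta(x)>(\int\Delta)^{1/2}\}$. By Lemma \ref{lem:law}(iii), this set has measure $o(1)$.

It suffices to prove \eqref{main} along subsequences on which $\sqrt NH_{ii}$ converges in law and each of $N^{-1/2}\alpha_1$, $\sigma$, $\sqrt\kappa\alpha_2$ and $\kappa\alpha_4$, divided by $\sqrt V$, converges. Suppose first that $\sigma^2=o(V)$. Then $\alpha_1H_{ii}$ is $o(\sqrt V)$ in $L^1$, and so is $\mathcal J_{y_0}(m^2\wh Q_i)$, by Proposition \ref{prop:exp}. The claim follows from \eqref{final} and Lemma \ref{lem:clt} with $B=0$.

Suppose next that $\sigma^2\ge cV$. Then $E\notin\mathcal X_N$ by assumption, and in case (a) we have $N\eta_*=O(q^5)$. Thus $N\eta_*\le q^C$ in both cases, so $q^2<C_0\log N$ forces $\eta_*<N^{-1/2}$. By Lemma \ref{lem:law}(ii) and (iii), $\Delta(E)\to0$. Proposition \ref{prop:clt} therefore applies, and with \eqref{final} it gives \eqref{main}.

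Finally, if $\Lambda\ge N^c$, then $\P(\Omega^c)=O(N^{-D})$ for every $D$. The terms in \eqref{final} are bounded in $L^2$, so the indicator may be dropped. We have $\E X_i=\E Y_i=0$ and $\E X_i^2=\kappa(1-1/N)$. By Proposition \ref{prop:exp}, $\E\mathcal J_{y_0}(m^2\wh Q_i)=O(N^{-1}\log N)=o(\sigma)$. This proves the statement on $\E f_{ii}(A)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In (i) we have $V\ge\kappa\alpha_2^2\ge c\eta_*^2q^{-2}$. So (a) holds, and $\sigma^2=o(V)$ if $\eta_*\gg q^2/N$. The quantities $N^{-1/2}\alpha_1$, $\kappa\alpha_4$ and $M-\alpha_0$ are $o(\eta_*/q)$. Hence $\mathcal Z/\sqrt V$ converges to a standard Gaussian, and by Parseval's identity $V^\circ=\sigma^2+2\alpha_1^2/N+\kappa\alpha_2^2=(1+o(1))V$.

In (ii) we have $U_2(E)=0$ and $U_4(E)=-1$. Thus $\alpha_2=O(\eta_*^2)$ and $|\alpha_4|\asymp\eta_*$, and (a) holds. The bounds on $\eta_*$ show that $\sigma$, $N^{-1/2}\alpha_1$ and $\sqrt\kappa\alpha_2$ are $o(\kappa|\alpha_4|)$. So $\sigma^2=o(V)$, and only the last term of $\mathcal Z$ survives.
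\end{proof}

\end{document}
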